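# Approximate Inference over Weighted Orderings: Sharp Fixed-Parameter Thresholds for Cut Size and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted preference formulas define a probability distribution over the linear orderings of $n$ elements. For atomic formulas, variable elimination takes time $n^{c+O(1)}$, where $c$ is the linear cut size (pathwidth) of the model. We show that $c$ can be removed from the exponent of $n$ if a relative error $\varepsilon$ is allowed and no element is too strongly constrained. For a model $M$ with positive weights, let the *strength* $\Lambda\ge1$ bound the sum of $|\ln w|$ over the formulas that mention any one element. We give a deterministic algorithm, for arbitrary formulas, that approximates the partition function in time $|M|\,(2c\Lambda)^{O(c^2)}\log^{O(c)}(|M|/\varepsilon)$. It is fixed-parameter tractable and almost linear whenever $\Lambda=n^{o(1)}$. For every $\gamma>0$, strength $n^\gamma$ makes even factor-2 approximation W[1]-hard. With treewidth as the parameter, the threshold is exponentially lower: approximation is fixed-parameter tractable at strength $o(\log n)$ and W[1]-hard at strength $\gamma\ln n$. In particular, with boundedly many statements per element and weights between $1/n$ and $n$, approximate inference is fixed-parameter tractable in pathwidth but W[1]-hard in treewidth.

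## Introduction

Uncertain knowledge about an ordering arises when we schedule tasks, reconstruct a sequence of events, or model the tastes of a user. A natural way to record it is to attach weights to statements such as "$u$ comes before $v$", and to give each permutation a probability proportional to the product of the weights of the statements that it satisfies (Lukasiewicz, Martinez, and Simari 2014). Conventional graphical models over small domains are useful largely because inference takes linear time at every fixed treewidth (Koller and Friedman 2009). One would like a comparable guarantee for orderings.

Lukasiewicz et al. (2016) developed variable elimination for this setting. Their algorithm handles $m$ atomic statements over $n$ elements in time $O(m\,n^{c+2})$, where $c$ is the linear cut size, and they close by asking how its counting tables could be made smaller. The bound is polynomial for each fixed $c$. However, it is not fixed-parameter tractable (FPT) in the standard sense, which requires time $f(c)\,n^{O(1)}$. For exact inference this is unavoidable unless FPT = W[1], because counting linear extensions is a special case (Eiben et al. 2019).

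In this paper, we determine how strongly the elements may be constrained before *approximate* inference ceases to be FPT. The measure is the strength of a model with positive weights: the largest sum of $|\ln w|$ over the formulas that mention one element. The following table summarizes the results, with $\gamma>0$ an arbitrary constant.

| Parameter | FPT, almost linear time (Theorem 9) | W[1]-hard within factor 2 (Theorem 15) |
|---|---|---|
| linear cut size | strength $n^{o(1)}$ | strength $n^{\gamma}$ |
| treewidth | strength $o(\log n)$ | strength $\gamma\ln n$ |

The algorithm is deterministic and accepts arbitrary Boolean combinations of comparisons, while hardness holds already for atomic statements. The gap between the two rows shows that linear cut size is more than a convenient substitute for treewidth.

The first row rests on a structural theorem. Regard an ordering as a placement of the elements in the unit interval. At strength $\Lambda$, the position of an element has density at most $e^\Lambda$, and exponentially large densities do occur on trees. We prove that at any fixed cut size the density is only *polynomial* in $\Lambda$. A coarse partition of the interval then breaks the model into small clusters, and counting tables are needed only inside these.

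**Example 1.** A project has $n$ tasks, each involved in at most ten statements such as "testing usually precedes packaging" or "if drilling precedes painting, then so does cleaning". The weights lie between $1/n$ and $n$, so the strength is $O(\log n)$. If the statements have cut size $c$, then the partition function can be computed to within one percent in time $n\,(\log n)^{O(c^2)}$, up to a factor depending only on $c$. If only their treewidth is small, the same task is W[1]-hard. ■

Earlier results, and the sources of the techniques that we borrow, are discussed in the related work section.

## Preliminaries

We recall the formalism and restate it in terms of continuous positions. For parameterized complexity and tree decompositions, see (Cygan et al. 2015). All $o(\cdot)$ bounds are assumed to hold with a computable rate.

### Weighted Preference Formulas

Let $\mathscr U$ be a set of $n\ge2$ elements. An *atom* $u\succ v$ holds in a permutation of $\mathscr U$ if $u$ appears before $v$. A *formula* $f$ is a Boolean combination of atoms, and $V(f)$ is the set of elements that it mentions. A *model* $M$ is a list of $m$ pairs $\langle f,w_f\rangle$ with rational $w_f\ge0$. Its encoding length is $|M|\ge n$, and its partition function is

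$$Z(M)=\sum_{\omega}\ \prod_{f:\ \omega\models f}w_f ,$$

where $\omega$ ranges over the permutations. Dividing the terms by $Z(M)$ gives the distribution $P_M$.

A model is *atomic* if all its formulas are atoms, and *positive* if all $w_f>0$. The *strength* of a positive model is

$$\max_{v\in\mathscr U}\ \sum_{f:\ v\in V(f)}|\ln w_f| .$$

Repeated formulas can be merged by multiplying their weights, which does not increase the strength.

**Widths.** The graph $G$ of $M$ joins two elements if some formula mentions both. An order $v_1,\dots,v_n$ has *linear cut size* at most $c$ if, for every $k$, at most $c$ elements before $v_k$ have a neighbor among $v_k,\dots,v_n$. These elements together with $v_k$ form the $k$-th bag of a path decomposition. The least possible $c$ is the pathwidth of $G$ (Kinnersley 1992).

We assume that the input includes an order of cut size $c\ge1$, or a tree decomposition of width $t\ge1$ with $O(n)$ bags. Optimal ones can be found in linear FPT time (Bodlaender 1996). We write $b$ for the bag size bound, $c+1$ or $t+1$. Note that $|V(f)|\le b$.

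### Positions and Soft Models

Give each element a position $x_v\in[0,1)$, and read $u\succ v$ as $x_u<x_v$. Each permutation then occupies volume $1/n!$ (Stanley 1986). We ignore sets of measure zero, and write $[f]$ for the indicator of $f$.

Divide the factor contributed by $f$ by $\max(1,w_f)$, and replace $f$ by its negation if $w_f<1$. The factor becomes

$$\phi_f=q_f+p_f\,[f],\qquad q_f=\min(w_f,1/w_f),\quad p_f=1-q_f .$$

We call $f$ *hard* if $q_f=0$. For $U\subseteq\mathscr U$, let $M[U]$ consist of the formulas with $V(f)\subseteq U$, and put

$$\Phi_U=\prod_{f\in M[U]}\phi_f,\qquad z(U)=\int_{[0,1)^U}\Phi_U\,dx .$$

Thus $Z(M)=n!\,z(\mathscr U)\prod_f\max(1,w_f)$. Let $\mu_U$ be the distribution with density $\Phi_U/z(U)$.

For an integer $\Lambda\ge1$, we say that $M$ is *$\Lambda$-soft* if, whenever $v\in U\subseteq\mathscr U$,

$$\sum_{f:\ v\in V(f)}p_f\le\Lambda\qquad\text{and}\qquad z(U)\ge e^{-\Lambda}z(U\setminus\{v\}).$$

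The analysis uses only these two properties, which also accommodate hard evidence.

**Proposition 2.** *A positive model of strength at most $\Lambda$ is $\Lambda$-soft. Suppose that we add to it a consistent set of hard atoms, generating a partial order in which every element is comparable with at most $h$ others. Then the result is $(h+1)(\Lambda+2)$-soft.*

*Proof.* The first claim follows from $p_f\le|\ln w_f|$ and $\phi_f\ge e^{-|\ln w_f|}$.

After adding the atoms, the sum of the $p_f$ at any element is at most $\Lambda+h$. Given $v\in U$, define a map $x\mapsto x'$ on $[0,1)^U$. It sets $x'_v=(1+x_v)/3$, $x'_u=x_u/3$ for each $u$ forced before $v$, and $x'_u=(2+x_u)/3$ for each $u$ forced after $v$. It fixes all other positions.

Suppose that $x$ satisfies the hard atoms inside $U\setminus\{v\}$. Then $x'$ satisfies every hard atom $u\succ u'$ inside $U$. This is clear if the atom mentions $v$, or if both its elements are forced to the same side of $v$. In all other cases, $x'_u\le x_u<x_{u'}\le x'_{u'}$.

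At most $h+1$ elements move, so $\Phi_U(x')\ge e^{-(h+1)\Lambda}\Phi_{U\setminus\{v\}}(x)$. The map is injective with Jacobian at least $3^{-(h+1)}$, and integrating proves the claim. □

Softness lets us cut elements out of a model at a bounded price.

**Lemma 3.** *If $M$ is $\Lambda$-soft and $W\subseteq U$, then $\mu_U$ is at most $e^{\Lambda|W|}$ times the product of $\mu_{U\setminus W}$ and the uniform distribution on $[0,1)^W$.*

*Proof.* We have $\Phi_U\le\Phi_{U\setminus W}$ and $z(U)\ge e^{-\Lambda|W|}z(U\setminus W)$. □

## An Algorithm with Small Counting Tables

The tables of Lukasiewicz et al. (2016) are large because they record the rank of each boundary element among up to $n$ others. We instead record a coarse position, together with a rank inside a small cluster.

**Bins and Clusters.** Divide $[0,1)$ into $N$ equal *bins*. Draw $x$ from $\mu_U$, and independently *mark* each $f\in M[U]$ with probability $p_f$. A formula is *active* if it is marked and true. This is the coupling of Edwards and Sokal (1988). The joint density of $x$ and the active set $A$ is

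$$\frac1{z(U)}\prod_{f\in A}p_f\,[f]\ \prod_{f\notin A}q_f. \qquad (1)$$

Join two elements if they lie in the same bin and some active formula mentions both. The resulting connected components are the *clusters*, and $C_v$ is the cluster of $v$. Any two elements of an active formula lie either in different bins or in the same cluster. Its truth is therefore determined by the bins and the order inside each cluster.

Let $z_{N,s}$ be $z(\mathscr U)$ times the probability, for $U=\mathscr U$, that every cluster has fewer than $s$ elements. This is the quantity that we compute.

**Counting Tables.** An *entry* $\kappa$ for a bag $B$ specifies:

1. a bin for each element of $B$;
2. a partition of $B$ into linearly ordered *blocks*, each within one bin; and
3. for each block with $k$ elements, exponents $a_0,\dots,a_k\ge0$.

The *size* of such a block is $k+\sum_i a_i$. Its positions divide its bin into gaps of lengths $g_0,\dots,g_k$. If $x_B$ agrees with the bins and orders of $\kappa$, let $\chi_\kappa(x_B)$ be the product of $\prod_i g_i^{a_i}$ over all blocks. Otherwise let $\chi_\kappa(x_B)=0$. A *table* $T$ assigns a non-negative coefficient to each entry.

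To *merge* blocks of the same bin, enumerate the orders of their union that extend their own orders. Under each one, every old gap is a sum of new gaps. Expanding the products expresses $\chi_\kappa$ as a non-negative integer combination of functions $\chi_{\kappa'}$. In each $\kappa'$, the size of the new block is the sum of the old sizes.

**Example 4.** The block $(u,v)$ with exponents $(1,2,0)$ corresponds to the partial permutation $[-\,u\,-\,-\,v]$ of a cluster with five elements. Integrating $g_0g_1^2$ over $x_u$ gives $\frac{1!\,2!}{4!}(g_0+g_1)^4$. Eliminating $u$ thus produces $[-\,-\,-\,-\,v]$ with coefficient $1/12$. ■

In the standard way, convert the decomposition into a rooted one with $O(bn+m)$ nodes of the five kinds in Figure 1. The root and the leaves have empty bags. Each formula is applied exactly once, at a bag containing all its elements.

```
Algorithm ComputeZ-Clusters(M, N, s)
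Input: Model M with a decomposition, number of bins N, size limit s.
Output: The value z_{N,s}.
Visit the nodes bottom-up, adding the coefficients of equal entries.
 1. Leaf: create the empty entry with coefficient 1.
 2. Introduce v: extend each entry by the block (v), with exponents 0,
    once for each bin.
 3. Apply f: keep a copy of each entry, multiplied by q_f. In a second
    copy, merge within each bin all blocks that meet V(f), keep the
    resulting entries in which f is true, and multiply them by p_f.
 4. Eliminate v: replace the exponents a, a' next to v by a+a'+1 and
    multiply by a! a'!/(a+a'+1)!. If the block is now empty, remove it
    and multiply by N^-(a+a'+1).
 5. Join: for each pair of entries with equal bins, one from each child,
    merge both to the finest common coarsening of their partitions.
    Multiply the resulting entries with equal orders, adding exponents.
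 6. After each step, discard all entries with a block of size >= s.
Return the coefficient at the root.
```

Figure 1: Variable elimination restricted to small clusters.

**Proposition 5.** *For $s\ge b$, Algorithm* ComputeZ-Clusters *computes $z_{N,s}$ with $|M|\,(Ns)^{O(b)}$ additions and multiplications of non-negative numbers.*

*Proof.* Consider a node with bag $B$. Let $E$ be the elements eliminated, and $F$ the formulas applied, at or below it. Positions for $B\cup E$ and a set $A\subseteq F$ determine clusters on $B\cup E$. Their *type* is the partition that they induce on $B$, with each part labeled by the size of its cluster. The blocks and sizes of an entry likewise form a type. We claim that for every type $\tau$,

$$\sum_{\kappa\text{ of type }\tau}T[\kappa]\,\chi_\kappa(x_B)=\sum_{A\subseteq F}\int\prod_{f\in A}p_f[f]\prod_{f\in F\setminus A}q_f\ dx_E ,$$

where the integral is restricted to positions at which the clusters have type $\tau$ and all have size below $s$.

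We argue by induction. Steps 1 and 2 are immediate. Step 3 separates the cases $f\notin A$ and $f\in A$, and the latter unites exactly the clusters whose blocks are merged. Step 4 integrates over $x_v$ by the beta integral, and changes no cluster.

At a join, the two children have disjoint sets $E$ and disjoint sets $F$, so their integrals multiply. Their clusters are glued along $B$, and the numbers of eliminated elements add, as the exponents do. Finally, clusters only grow, so Step 6 removes exactly the excluded terms. At the root, the claim and (1) give $z_{N,s}$.

Even before Step 6, a table has at most $N^b(2b)^b(2bs)^{2b}$ entries, and each step takes a number of operations polynomial in this bound. □

With $N=1$ and $s=n+1$, nothing is discarded. In rational arithmetic all numbers then have polynomial length, since each elimination introduces a denominator dividing $n!$. So $Z(M)$ can be computed exactly in polynomial time for each fixed treewidth, a fact that we use in the reductions.

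## Models of Bounded Cut Size

We now show that small values of $N$ and $s$ suffice. Throughout this section, $M$ is $\Lambda$-soft, and we write

$$r=b\Lambda,\qquad X_{v,I}=|C_v|\cdot[x_v\in I]\quad\text{for a bin } I .$$

We first show that low densities imply small clusters, and conversely.

**Lemma 6.** *Suppose that under $\mu_U$, the vector $x_S$ has density at most $K^k$ for every $k$-element set $S\subseteq U$ that is connected in $G$. If $N\ge12rK$, then $\Pr(X_{v,I}\ge k)\le2^{-k}$ for all $v\in U$ and all bins $I$.*

*Proof.* Call $S$ *linked* if it is connected when we join any two of its elements that occur in a common marked formula. If $X_{v,I}\ge k$, then some linked $k$-element set containing $v$ lies inside $I$. Marks are independent of positions, so this has probability at most $(K/N)^k\sum_S\Pr(S\text{ is linked})$. It suffices to bound the sum by $(6r)^k$.

Explore a linked set $S$ breadth-first from $v$. When an element is scanned, go through its marked formulas $f$, and let it adopt all undiscovered elements of $S\cap V(f)$ as children with label $f$. No label is used by two different parents, so the probability that all labels of a given exploration tree are marked is the product of their $p_f$.

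Hence the sum is at most the total weight of the $k$-node trees with root $v$ formed as follows, with repeated elements allowed. Each node picks some formulas that mention it and, for each picked $f$, a non-empty subset of $V(f)$ as children. Each pick contributes a factor $p_f$.

Give every node an additional factor $y=1/(6r)$. Let $\Sigma_h$ be the maximum, over all roots, of the total weight of the trees of height at most $h$. Then $\Sigma_0=y\le 1/(2r)$. If $\Sigma_h\le1/(2r)$, then $(1+\Sigma_h)^b-1\le e^{1/(2\Lambda)}-1\le1/\Lambda$, and so

$$\Sigma_{h+1}\le y\,\max_u\prod_{f:\ u\in V(f)}\Big(1+\frac{p_f}{\Lambda}\Big)\le ey\le\frac1{2r}.$$

Thus the sum is at most $y^{-k}=(6r)^k$. □

**Lemma 7.** *Let $S\subseteq U$ with $|S|\le r$. Suppose that $(\mathbb E X_{v,I}^r)^{1/r}\le K$ for all $v\in S$ and all bins $I$. Then $x_S$ has density at most $(NK)^{|S|}$ under $\mu_U$.*

*Proof.* Condition on the bins, the active set, and the order inside each cluster. The density (1) is constant on this event. So the clusters are conditionally independent, and the positions in a cluster $C$ are the order statistics of $|C|$ uniform points in its bin.

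Any $k$ specified order statistics have joint density at most $(N|C|)^k$, as one sees by summing over the ordered $k$-tuples of points that could supply them. Therefore the density of $x_S$, at a point whose coordinates lie in bins $I_v$, is at most $N^{|S|}\,\mathbb E\prod_{v\in S}X_{v,I_v}$. Hölder's inequality completes the proof. □

On their own, the two lemmas are circular. A path decomposition turns them into an induction: a connected set meets every bag in its range, so deleting the set makes all those bags smaller. Define

$$N_0=1,\qquad L_j=200r^5N_j,\qquad N_{j+1}=100rL_j ,$$

so that $N_j=(20000\,r^6)^j$.

**Theorem 8.** *Let $M$ be $\Lambda$-soft with linear cut size at most $c$, and let $b=c+1$. Then every position has density at most $L_b=(2r)^{O(b)}$. Moreover, with $N_b$ bins, $\Pr(X_{v,I}\ge\ell r)\le2^{-\ell r}$ for all elements $v$, bins $I$, and integers $\ell\ge1$.*

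*Proof.* Call $U$ *$j$-narrow* if $G[U]$ has a path decomposition with bags of size at most $j$. We prove the following two statements for $0\le j\le b$. The theorem follows from the case $j=b$.

- $(\mathrm A_j)$ If $U$ is $j$-narrow, then under $\mu_U$ with $N_j$ bins, $\Pr(X_{v,I}\ge\ell r)\le2^{-\ell r}$ for all $v\in U$, all $I$, and all $\ell\ge1$.
- $(\mathrm B_j)$ If $S\subseteq U$, $|S|\le r$, and $U\setminus S$ is $j$-narrow, then $x_S$ has density at most $L_j^{|S|}$ under $\mu_U$.

Only the empty set is $0$-narrow, so $(\mathrm A_0)$ is vacuous.

*$(\mathrm A_j)$ implies $(\mathrm B_j)$.* Work in $M[U]$ with $N_j$ bins, and fix $v\in S$, a bin $I$, and $\ell\ge1$. Let $Y$ be the set of elements outside $S$ that occur in a marked formula meeting $S$. For $u\notin S$, let $C'_u$ be its cluster when only the formulas of $M[U\setminus S]$ are used. Consider two bad events.

The first is that at least $\ell r$ marked formulas meet $S$. If $Q$ is their number, then $\mathbb E\,2^Q=\prod(1+p_f)\le e^{\Lambda r}$, where the product ranges over the formulas meeting $S$. So this event has probability at most $e^{\Lambda r}2^{-\ell r}$.

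The second is that some $u\in Y$ has $x_u\in I$ and $|C'_u|\ge\ell r$. The set $Y$ is independent of the positions and of the marks in $M[U\setminus S]$, and $\mathbb E|Y|\le b\Lambda r=r^2$. By Lemma 3 with $W=S$, and by $(\mathrm A_j)$, this event has probability at most $e^{\Lambda r}r^22^{-\ell r}$.

Now suppose that $x_v\in I$. Follow a path in $C_v$ from an element outside $S$ towards $v$, and stop just before the first step that uses a formula meeting $S$. The stopping point is an element $u\in Y$ in bin $I$, and the starting point belongs to $C'_u$. So if neither bad event occurs,

$$X_{v,I}\le r+(b\ell r)(\ell r)\le2\ell^2r^3 .$$

The bad events have total probability at most $(1+r^2)e^{\Lambda r}2^{-\ell r}\le2^{(4r-\ell)r}$. Taking $\ell=4r+i$ gives

$$\Pr\big(X_{v,I}>2r^5(4+i)^2\big)\le2^{-ir}\qquad(i=0,1,\dots).$$

Splitting $X_{v,I}$ at these thresholds and applying Minkowski's inequality, we get

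$$(\mathbb EX_{v,I}^r)^{1/r}\le32r^5+2r^5\sum_{i\ge0}(5+i)^22^{-i}=184r^5 .$$

Lemma 7 now yields $(\mathrm B_j)$.

*$(\mathrm B_j)$ implies $(\mathrm A_{j+1})$ for $j<b$.* Take a path decomposition of $G[U]$ with bags of size at most $j+1$. Let $S\subseteq U$ be connected with $|S|=\ell r$, and list its elements in order of their first bag. For $1\le a\le\ell$, let $i_a$ be the index of the first bag of the element numbered $(a-1)r+1$. Let $i_{\ell+1}$ be the index of the last bag meeting $S$.

Let $W$ be the union of these $\ell+1$ bags. Let $U_a$ consist of the elements whose bags all lie strictly between $i_a$ and $i_{a+1}$. Then:

- each $U_a$ is a union of components of $G[U\setminus W]$;
- $S\subseteq W\cup U_1\cup\dots\cup U_\ell$, and $|S\cap U_a|\le r$; and
- $U_a\setminus S$ is $j$-narrow, because the connected set $S$ meets every bag from $i_1$ to $i_{\ell+1}$.

Under $\mu_{U\setminus W}$, the vectors $x_{U_a}$ are independent with distributions $\mu_{U_a}$. By Lemma 3 and $(\mathrm B_j)$, the density of $x_S$ under $\mu_U$ is therefore at most

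$$e^{\Lambda b(\ell+1)}L_j^{\ell r}\le(e^2L_j)^{\ell r}.$$

Since $N_{j+1}\ge12re^2L_j$, Lemma 6 yields $(\mathrm A_{j+1})$. □

We can now bound the running time.

**Theorem 9.** *Given $\varepsilon\in(0,1/2]$, $\Lambda$, and a $\Lambda$-soft model $M$ (in particular, a positive model of strength at most $\Lambda$), a floating-point number in $(1\pm\varepsilon)Z(M)$ can be computed deterministically in time*

*(a) $|M|\,(2c\Lambda)^{O(c^2)}\log^{O(c)}(|M|/\varepsilon)$, from an order of linear cut size $c$;*

*(b) $|M|\,\big(t\,e^{\Lambda}\log(|M|/\varepsilon)\big)^{O(t)}$, from a tree decomposition of width $t$.*

*Proof.* For (a), take $N=N_b$. For (b), take $N=12r\,3^\Lambda$, and note that Lemma 3 with $W=S$ bounds the density of any $x_S$ by $e^{\Lambda|S|}$. In both cases, let $s$ be the least multiple of $r$ with $2^s\ge2nN/\varepsilon$.

By Theorem 8 or Lemma 6, respectively, some cluster has size at least $s$ with probability at most $nN2^{-s}\le\varepsilon/2$. Hence

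$$(1-\varepsilon/2)\,z(\mathscr U)\le z_{N,s}\le z(\mathscr U).$$

We compute $z_{N,s}$ by Proposition 5 and multiply it by $n!\prod_f\max(1,w_f)$. This takes $K=|M|(Ns)^{O(b)}$ operations, where $s\le r+\log_2(2nN/\varepsilon)$.

It remains to control precision. Once $p_f$ and $q_f$ have been obtained from the input, there are no subtractions. Two table coefficients are multiplied only at joins, where they come from disjoint subtrees. So each term is affected by $O(K)$ roundings, and floating-point numbers with $O(\log(K/\varepsilon))$ bits keep the relative rounding error below $\varepsilon/2$. Substituting $N$ and $s$ gives both bounds. □

For each fixed $\gamma>0$, bound (a) is at most $f(c)\,|M|^{1+\gamma}\varepsilon^{-\gamma}$ for a computable $f$ when $\Lambda=n^{o(1)}$. The same holds for (b), with $t$ in place of $c$, when $\Lambda=o(\log n)$.

**Corollary 10.** *Let $M$ be positive with strength at most $\Lambda$. Let $\alpha$ and $\beta$ be conjunctions of atoms that jointly generate a partial order in which every element is comparable with at most $h$ others. Then $P_M(\alpha\mid\beta)$ can be approximated to relative error $\varepsilon$ within the bounds of Theorem 9, with $\Lambda$ replaced by $(h+1)(\Lambda+2)$, and with size and width measured after adding the atoms.*

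*Proof.* The probability is the ratio of the partition functions obtained by adding, as hard formulas, the atoms of $\alpha\wedge\beta$ and those of $\beta$. Apply Proposition 2 and Theorem 9 to each, with error $\varepsilon/3$. □

## Limits of Tractability

We now show that neither threshold can be raised. The main difficulty is to encode a hard problem when each element may occur in only a few statements of moderate weight. We do so by working with rotation-invariant models. In the constructions below we use the original weights $w_f$.

**Gadgets on the Circle.** Regard $[0,1)$ as a circle. A *triangle* $(u,v,v')$ of weight $w$ consists of the atoms $u\succ v$, $v\succ v'$, and $v'\succ u$, each with weight $w$. Two of them hold if $v$ lies on the forward arc from $u$ to $v'$, and one holds otherwise. Its factor is thus invariant under rotation.

A *gadget* is a model made of triangles, with two *terminals* $u,v$. Integrating out the other elements leaves a function of $d=x_v-x_u \bmod 1$. The gadget *realizes* $F$ if this function equals $\rho F$ for a positive rational *scale* $\rho$, which we compute along with the gadget. Two isolated terminals realize $1$. We use three operations.

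- *Parallel composition* identifies the terminals of two gadgets, and realizes the product of their functions.
- *Series composition* identifies the second terminal of one gadget with the first of the other, and realizes the convolution.
- A *pivot* of weight $w$ applies to a gadget realizing a probability density with distribution function $\Psi$ on $[0,1)$. It either replaces terminal $v$ by a new element $v'$ and adds the triangle $(u,v,v')$, or replaces terminal $u$ by a new element $u'$ and adds the triangle $(u',u,v)$. The old terminal remains as an inner element. Both versions realize $1+(w-1)\Psi(d)$.

Every gadget built in this way has a tree decomposition of width at most two with both terminals in one bag. Its total integral is thus computable exactly in polynomial time, so we may always rescale it to realize a probability density.

The first gadget keeps its terminals close together.

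**Lemma 11.** *For rational $\eta\in(0,1)$, we can construct in time polynomial in $1/\eta$ a gadget, called a* spring, *that realizes a probability density on $[0,1)$ with mean at most $\eta$. Each of its elements lies in at most seven triangles, and its weights are reciprocals of integers of order $O(\eta^{-3})$.*

*Proof.* Let $h=\lceil\log_{3/2}(2/\eta)\rceil$ and $\theta=3^{-h}/16$. Start from the density $\psi_0=1$. In each of $h$ rounds, pivot with weight $\theta$, compose two copies of the result in parallel, and rescale. Alternate the terminal that is replaced. A new terminal lies in two triangles, in six after the next round, and in seven once it is replaced. The total size is $O(2^h)$.

Write $R_j(d)=\int_d^1\psi_j$ and $H=\theta+(1-\theta)R_j$. Then $\psi_{j+1}=H^2/J$, where $J=\int_0^1H^2$. We show by induction that

$$\psi_j\le3^j\qquad\text{and}\qquad R_j\le(2/3)^j\psi_j+\theta .$$

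Both hold for $j=0$. For the step, we have $J\ge3^{-j}\int_0^1R_j^2\psi_j=3^{-j-1}$, and so $\psi_{j+1}\le3^{j+1}$.

Put $\lambda=(2/3)^j$. Since $H'=-(1-\theta)\psi_j$, the hypothesis gives $H\le-\lambda H'+2\theta$. Multiplying by $H$ and using $2\theta H\le H^2/4+4\theta^2$, we obtain

$$\tfrac34H^2\le-\tfrac\lambda2(H^2)'+4\theta^2 .$$

Integrating from $d$ to $1$ and dividing by $3J/4$ gives

$$R_{j+1}\le\tfrac23\lambda\,\psi_{j+1}+16\cdot3^j\theta^2\le(2/3)^{j+1}\psi_{j+1}+\theta .$$

Finally, the mean of $\psi_h$ is $\int_0^1R_h\le(2/3)^h+\theta\le\eta$. □

**Example 12.** Take a complete binary tree of height $h$, and give each statement "parent $\succ$ child" the weight $1/\theta=16\cdot3^h$. The position of the root has exactly the density $\psi_h$ above. Its mean is at most $2(2/3)^h$, so its maximum is at least $(3/2)^h/4$, although the strength is only $O(h)$. Thus Theorem 8 has no analogue even at treewidth one. ■

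Springs let us multiply many functions without placing any element in many triangles.

**Lemma 13.** *Given gadgets realizing $F_1,\dots,F_k$ with values in $[0,1]$, and a rational* tolerance *$\eta\in(0,1)$, we can construct in time polynomial in their total size and $1/\eta$ a gadget realizing a function $F$ with values in $[0,1]$ such that*

$$(1-\eta)\prod_i\ \inf_{[d-\eta,d]}F_i\ \le\ F(d)\ \le\ \eta+\prod_i\ \sup_{[d-\eta,d]}F_i . \qquad (2)$$

*Each element gains $O(1)$ triangles, and the new weights are reciprocals of integers bounded by $(2k/\eta)^{O(1)}$.*

*Proof.* Place the gadgets at the leaves of a binary tree. At each inner node, compose the two children in parallel. At every node, put the result in series between two springs of mean at most $\eta^2/(4k)$. This uses fewer than $4k$ springs.

Draw a length independently from each spring, and let $\xi_i$ be the sum of the lengths on the path from leaf $i$ to the root. Then $F(d)=\mathbb E\prod_iF_i(d-\xi_i)$. By Markov's inequality, the sum of all lengths is at most $\eta$ with probability at least $1-\eta$, which proves (2). □

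We call this the *buffered product*. The *plain product*, which is parallel composition, also satisfies (2). The next construction works with either.

**Lemma 14.** *For all sufficiently large $D$ and every non-empty $S\subseteq\mathbb Z_D$, we can construct in time $D^{O(1)}$ a gadget realizing a function $F_S$ with values in $[0,1]$ such that, for distance on the circle,*

$$F_S(d)\ge\tfrac12\ \text{ if }\operatorname{dist}(d,S/D)\le\tfrac1{16D},\qquad F_S(d)\le D^{-2}\ \text{ if }\operatorname{dist}(d,S/D)\ge\tfrac1{4D}.$$

*In addition, we can ensure either one of the following:*

*(a) all weights lie in $[1/2,2]$, and deleting the terminals leaves a disjoint union of stars;*

*(b) every element lies in $O(1)$ triangles, and all weights are ratios of positive integers bounded by $D^{O(1)}$.*

*Proof.* Let $\delta=D^{-3}$ and $\eta=D^{-11}$. For (a) use plain products, and for (b) use buffered products of tolerance $\eta$.

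*Thresholds.* Let $\tau\in(0,1)$ be a multiple of $1/(8D)$, and put

$$g_\tau(d)=1-\tfrac14(d-\tau)^2=\tfrac14(2-\tau+d)(2+\tau-d).$$

The two linear factors are realized by pivots of the constant function, with weights $1+1/(2-\tau)$ and $1-1/(2+\tau)$. So their parallel composition realizes $g_\tau$.

Take a product of $D^7$ copies of $g_\tau$. By (2), it is at least $1/2$ on $[\tau,\tau+D^{-7}]$. At distance at least $\delta$ from $\tau$, it is at most $\eta+e^{-D/16}\le2\eta$. After rescaling to a density, its mass outside $[\tau-\delta,\tau+\delta]$ is thus at most $4\eta D^7\le\delta$. Its distribution function $\Psi_\tau$ is therefore at most $\delta$ to the left of this interval, and at least $1-\delta$ to the right.

*Notches.* Remove from the circle all points within $1/(8D)$ of $S/D$. For each remaining arc, running forward from $\sigma$ to $\tau$, pivots of weights $1/2$ and $2$ composed in parallel realize

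$$Q=(1-\Psi_\sigma/2)(1+\Psi_\tau).$$

If $\sigma<\tau$, then at every point $\Psi_\tau\le\delta$ or $\Psi_\sigma\ge1-\delta$, so $Q\le1+\delta$, and we divide $Q$ by $1+\delta$. Otherwise the arc contains $0$, and we divide $Q$ by $2$. In both cases the resulting *notch* has values in $[0,1]$. At distance at least $\delta$ from $\sigma$ and $\tau$, it is at most $(1+\delta)/2$ inside the arc and at least $1-2\delta$ outside.

*The final product.* There are at most $D$ notches. Let $F_S$ be a product of $\lceil3\log_2D\rceil$ copies of each. By (2), $F_S\ge1-O(\delta D\log D)$ within distance $1/(16D)$ of $S/D$, and $F_S=O(D^{-3})$ at distance at least $1/(4D)$.

For (a), always pivot at the second terminal. The inner elements of each pivoted threshold then form a star, and all later compositions are parallel. For (b), the construction has a constant number of stages, each adding $O(1)$ triangles per element. □

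**Theorem 15.** *For every fixed $\gamma>0$, approximating $Z(M)$ within a factor of 2 is W[1]-hard for positive atomic models in each of the following settings, even if the order or decomposition is given:*

*(a) the parameter is the linear cut size, and the strength is at most $n^\gamma$;*

*(b) the parameter is the treewidth, the strength is at most $\gamma\ln n$, every element occurs in $O(1)$ statements, and all weights are ratios of positive integers at most $n$.*

*Proof.* We reduce from finding a $k$-clique, $k\ge2$, in a graph with vertices $1,\dots,\nu$ and at least one edge. Let $\ell=k(k+2)$ and $n_0=(k+1)\ell^2$. Choose the least $D\ge\max(200\ell\nu^3,\,2^{10n_0+3})$ that is large enough for Lemma 14.

Encode vertex $u$ by $a_u=10\ell(u+2\nu u^2)\le30\ell\nu^3$. These numbers form a Sidon set: a non-zero difference $a_v-a_u$ determines $(u,v)$. Indeed, dividing it by $10\ell$ and reducing modulo $2\nu$ determines $v-u$, and then $v^2-u^2$ determines $v+u$.

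*Construction.* A *constraint* with set $S$ on two elements is a copy of the gadget for $F_S$ with these terminals. Create $k+1$ grids $\Gamma_0,\dots,\Gamma_k$, each with $\ell\times\ell$ elements, and put a constraint with set $\{0\}$ on every grid edge.

For each pair $i<j$, reserve $k+2$ columns of $\Gamma_i$ and $k+2$ columns of $\Gamma_j$, using different columns for different pairs. Match their top elements by constraints directed from $\Gamma_i$ to $\Gamma_j$, with sets

$$S_{0j}=\{a_u:1\le u\le\nu\},\qquad S_{ij}=\{a_v-a_u: u,v\text{ adjacent}\}\quad(i\ge1).$$

There are at most $3n_0$ constraints. Let $\mathcal I$ be the integral, over the $n_0$ grid positions, of the product of their functions. Then $Z(M)$ is $n!\,\mathcal I$ times the product of the known scales.

*A clique exists.* Let it be $u_1,\dots,u_k$. Place the elements of $\Gamma_0$ within $1/(32D)$ of $0$, and those of $\Gamma_i$ within $1/(32D)$ of $a_{u_i}/D$. Every constraint then has value at least $1/2$, so

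$$\mathcal I\ge2^{-3n_0}(16D)^{-n_0}=2^{-7n_0}D^{-n_0}.$$

*No clique exists.* Call a constraint *violated* if its argument is at distance at least $1/(4D)$ from $S/D$. We claim that every placement violates at least $k+2$ constraints.

Suppose not. Then each $\Gamma_i$ has a row without violations. Let $y_i$ be the position of one of its elements. For each pair $i<j$, one of the $k+2$ matching constraints is free of violations together with both its columns. Hence the two chosen elements are joined by a path of at most $4\ell$ unviolated constraints, and $y_j-y_i$ is within $\ell/D$ of $S_{ij}/D$.

The pairs $(0,j)$ thus select vertices $u_j$. For $1\le i<j$, there is an edge $\{u,v\}$ such that $(a_{u_j}-a_{u_i})-(a_v-a_u)$ is within $3\ell$ of a multiple of $D$. This number is a multiple of $10\ell$ with absolute value below $D/2$, so it is zero. By the Sidon property, $(u_i,u_j)=(u,v)$. The $u_j$ therefore form a clique, a contradiction.

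Now fix the set $B$ of violated constraints. The unviolated grid edges form at most $k+1+|B|$ components. Integrating along a spanning forest shows that these placements have volume at most $D^{-(n_0-k-1-|B|)}$. On them, the integrand is at most $D^{-2|B|}$. Summing over all $B$ with $|B|\ge k+2$ gives

$$\mathcal I\le2^{3n_0}D^{-n_0-1}\le\tfrac18\cdot2^{-7n_0}D^{-n_0}.$$

A factor-2 approximation distinguishes the two cases.

*Parameters.* For (a), use Lemma 14(a). List the grid elements first, and then the stars one at a time, center first. The cut size is at most $n_0+1$, and the strength is $D^{O(1)}$.

For (b), use Lemma 14(b). Attach the decomposition of each gadget to one bag containing all grid elements. The width is at most $n_0$, every element occurs in $O(1)$ statements, and the strength is $O(\log D)$.

The constants in these bounds do not depend on $k$. Adding isolated elements until $n=D^{C}$, for a constant $C$ depending only on $\gamma$, leaves $\mathcal I$ unchanged and gives the required bounds on strength and weights. The reduction takes time $f(k)\,\nu^{O(1)}$. □

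The hardness carries over to queries. Adding an atom $f$ to a model $M'$ multiplies $z$ by $q_f+p_fP_{M'}(f)$. A scheme for single atomic queries with relative error $\varepsilon$, running in FPT time polynomial in $1/\varepsilon$, would therefore approximate $Z(M)$ by adding the statements one at a time.

The error allowed in Theorem 9 is also necessary.

**Corollary 16.** *Computing $Z(M)$ exactly for positive atomic models of strength at most 1 is W[1]-hard under Turing reductions, parameterized by linear cut size.*

*Proof.* In a model from Theorem 15(a), replace each $p_f$ by $\theta p_f$. Then $z(\mathscr U)$ is a polynomial in $\theta$ of degree at most $m$, and the strength is at most 1 for $0<\theta\le1/(2m)$. Interpolating from $m+1$ such values recovers the value at $\theta=1$. □

## Related Work

Lukasiewicz, Martinez, and Simari (2014) introduced the formalism, with exact and approximate algorithms that are exponential in the number of statements. Lukasiewicz et al. (2016) introduced linear cut size and counting tables for atomic models. Our entries are essentially their partial permutations, confined to clusters. To our knowledge, no FPT approximation scheme in either width parameter has been published for these models.

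Models consisting only of hard atoms count linear extensions. This problem is #P-complete (Brightwell and Winkler 1991). It can be solved in time $\tilde O(n^{t+3})$ for fixed treewidth $t$ (Kangas, Koivisto, and Salonen 2020), and in subexponential time in general (Tandon 2026). Eiben et al. (2019) proved that it has no FPT algorithm in treewidth unless FPT = W[1]. Their reduction also bounds pathwidth, as Belmonte et al. (2022) note, so Corollary 16 can be derived from it by the same interpolation. It does not yield hardness of approximation, since linear extensions can be counted approximately in randomized polynomial time (Dyer, Frieze, and Kannan 1991). That algorithm relies on convexity, which soft statements destroy.

The closest approximate method is that of Cantwell and Moore (2022). They run belief propagation on continuous positions and observe numerically that low-degree polynomials represent the messages well, without a worst-case guarantee. Lampis (2014) obtained running times polylogarithmic in $n$ for each unit of width, for several optimization problems, by rounding the counters of a dynamic program. Our ranks remain exact, and the saving comes from Theorem 8.

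Several of our tools are standard: continuous positions (Stanley 1986), random activation of constraints (Edwards and Sokal 1988), counting connected sets by trees, and encoding edges by Sidon sets (Erdős and Turán 1941). The new ingredients are the induction between densities and cluster sizes, and the rotation-invariant gadgets of bounded degree.

Natural problems that separate pathwidth from treewidth are rare. The first was Grundy Coloring (Belmonte et al. 2022). The mechanism there resembles ours: a quantity that governs the size of the tables stays small at bounded pathwidth, but can be amplified on trees.

## Summary and Outlook

We have located, in terms of strength, the boundary of fixed-parameter approximate inference for positive models over weighted orderings, assuming FPT ≠ W[1]. For linear cut size it lies between subpolynomial and polynomial strength. For treewidth it lies between sublogarithmic and logarithmic strength. Below these boundaries, variable elimination runs deterministically in almost linear time and handles arbitrary formulas.

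The results are theoretical. We have not implemented the algorithm, and the number of bins in Theorem 8 is far too large to use literally. However, every choice of $N$ and $s$ gives a valid lower bound on the partition function, so smaller values can be tested directly. Two questions remain open. One is whether the exponent $O(c^2)$ of $\Lambda$ can be reduced. The other is how to handle evidence that makes an element comparable with polynomially many others, where Corollary 10 no longer gives an FPT bound.
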